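\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}

\title{\bf Quartic Spectrahedra by Hand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A general quartic spectrahedron in $3$-space is bounded by a surface with ten nodes.
Degtyarev and Itenberg determined how many of these can be real and how many can lie
on the spectrahedron. Their answer has twenty cases, which were realized first through
periods of K3 surfaces and later by twenty examples found by computer. We give a short
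proof of their theorem that needs neither. All cases arise from two families of sparse
matrices, whose points of rank two are found by extracting square roots.
\end{abstract}

\section{Introduction}

Four real symmetric $4\times4$ matrices determine a matrix of linear forms
\begin{equation}\label{eq:A}
A(p)\;=\;p_0A_0+p_1A_1+p_2A_2+p_3A_3 .
\end{equation}
The surface $\{\det A(p)=0\}$ in $\C\PP^3$ is its {\em symmetroid}. If $A$ is definite at some
real point, then the points of $\R\PP^3$ where $A$ is semidefinite form a {\em quartic
spectrahedron}. We speak of the rank of a point $p$, and call a real point semidefinite or
indefinite, according to the matrix $A(p)$. Every point of rank at most $2$ is singular on the
symmetroid, since all cofactors vanish there. The matrix $A$, its symmetroid and its
spectrahedron are {\em transversal} if the singular locus consists of exactly ten nodes
(ordinary double points), all of rank $2$. The nodes on the boundary of the spectrahedron are
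then the real semidefinite ones.

Our subject is the following classification, due to Degtyarev and Itenberg \cite{DI}.

\begin{theorem}\label{thm:main}
A transversal quartic spectrahedron whose symmetroid has $\rho$ real nodes, exactly $\sigma$ of
them on the boundary of the spectrahedron, exists if and only if $\rho$ and $\sigma$ are even,
$0\le\sigma\le\rho$, and $2\le\rho\le10$.
\end{theorem}

The original proof rests on the Torelli theorem and the surjectivity of the period map for K3
surfaces. Ottem, Ranestad, Sturmfels and Vinzant \cite{ORSV} gave a second proof. They derive
the parity of $\sigma$ from a real version of Cayley's theorem on projection from a node, and
the bound $\rho\ge2$ from a result of Friedland, Robbin and Sylvester \cite{FRS} on multiple
eigenvalues. For existence they list twenty quadruples of integer matrices. Checking that list
means solving twenty polynomial systems of degree ten and testing eigenvalues at the
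solutions. Brysiewicz, Kozhasov and Kummer \cite{BKK} later found a short argument for the
parity, valid in all degrees, and they settled existence for quintics by certified numerical
computation.

The main contribution of this note is an existence proof that can be checked by hand. We write
down two families in which the ten points of rank $2$ fall into groups of sizes $2,2,2,4$.
In the first family one pair is always semidefinite, and each other group can be made
semidefinite, indefinite or non-real, independently of the rest. This gives the fifteen cases
with $\sigma\ge2$. The second family gives the five cases with $\sigma=0$. Splitting the nodes
into small groups is not a new idea: it is done by symmetry for some quintics in
\cite[\S3]{BKK}, and by imposing base points for rational quartics in \cite{HR}.

We never have to examine the singularities of a particular surface. Call $A$ {\em simple} if
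exactly ten points of $\C\PP^3$ have rank at most $2$, and all ten have rank $2$. Its {\em type}
is $(\rho,\sigma)$ if $\rho$ of these points are real and $\sigma$ are real and semidefinite.
Transversal matrices are simple, and the following standard facts allow us to go back.
Let $X\subset\C\PP^9$ be the variety of symmetric $4\times 4$ matrices of rank at most $2$.

\begin{proposition}\label{prop:perturb}
Consider real matrices of linear forms as in \eqref{eq:A}.
\begin{itemize}
\item[(a)] If $A$ is simple, then it embeds $\C\PP^3$ as a linear space meeting $X$
transversally, and every matrix sufficiently close to $A$ is simple of the same type.
\item[(b)] The transversal matrices are dense.
\end{itemize}
\end{proposition}

Section \ref{sec:families} presents the two families. Section \ref{sec:perturb} deduces
Proposition \ref{prop:perturb} from the theorems of B\'ezout and Bertini. Section
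\ref{sec:necessary} proves the only-if direction. There we reproduce the parity argument of
\cite{BKK}, and we obtain a real node in a few lines from Borsuk's theorem on odd maps.
Cayley's theorem and its extension in \cite{ORSV} play no role.

\section{Twenty Types from Two Families}\label{sec:families}

In this section the coordinates on $\C\PP^3$ are $(s:t:x:y)$. Choose parameters
\[
a\in\{2,\,-2,\,20\},\qquad
b\in\{3,\,-3,\,30,\;\tfrac13,\,-\tfrac13,\,\tfrac1{30}\},\qquad \eps\in\{1,-1\},
\]
and abbreviate $z=(t-\eps s)/3$. The first family is
\[
B\;=\;\begin{bmatrix}P&zI\\ zI&Q\end{bmatrix}\;=\;
\begin{bmatrix}
s+x&y&z&0\\
y&s-x&0&z\\
z&0&t-ax&-by\\
0&z&-by&t+ax
\end{bmatrix}.
\]
It is positive definite at $(1,1,0,0)$, where $P=Q=I$ and $|z|<1$.

\begin{lemma}\label{lem:B}
The matrix $B$ is simple. Its points of rank $2$ are
\begin{itemize}
\item[(i)] two real semidefinite points;
\item[(ii)] two points that are real semidefinite if $a=2$, real indefinite if $a=-2$, and
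non-real if $a=20$;
\item[(iii)] two points that are real semidefinite if $b=3^{\pm1}$, real indefinite if
$b=-3^{\pm1}$, and non-real if $b=30^{\pm1}$;
\item[(iv)] four points that are non-real if $|b|>1$ and real if $|b|<1$. When real, they are
semidefinite if $\eps=1$ and indefinite if $\eps=-1$.
\end{itemize}
\end{lemma}

\begin{proof}
First let $z\neq0$. Block elimination gives
$\operatorname{rank}B=2+\operatorname{rank}(PQ-z^2I)$, and
\[
PQ\;=\;(st-ax^2-by^2)\,I+
\begin{bmatrix}
x(t-as)&y(t-bs)+(a-b)xy\\
y(t-bs)-(a-b)xy&-x(t-as)
\end{bmatrix}.
\]
Since $a\ne b$, the rank of $B$ is $2$ precisely when
\[
xy\;=\;x(t-as)\;=\;y(t-bs)\;=\;0\qquad\text{and}\qquad ax^2+by^2\;=\;st-z^2 .
\]
If $s=0$, then $t=3z\ne0$, so $x=y=0$ and the last equation fails. We may thus set $s=1$.
Three cases remain. In each we use that a real symmetric matrix of rank $2$ with an invertible
principal $2\times2$ block $P$ is congruent to $P\oplus0$, so that it is semidefinite exactly
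when $\det P>0$.

(i) If $x=y=0$, then $t=z^2$, that is, $t+t^{-1}=9+2\eps$. The right side is $7$ or $11$, so
there are two real solutions. At both of them $P=I$.

(ii) If $x\neq0$, then $y=0$, $t=a$, $z=(a-\eps)/3\neq 0$, and
\[
x^2\;=\;1-\frac{z^2}{a}\;=\;\frac{9+2\eps-(a+a^{-1})}{9}.
\]
This is positive for $a=\pm2$ and negative for $a=20$. Moreover $\det P=1-x^2=z^2/a$ has the
sign of $a$.

(iii) If $y\ne0$, then $x=0$, and the same formulas hold with $(y,b)$ in place of $(x,a)$.
The value of $y^2$ is negative for $b=30^{\pm1}$ and positive for the other choices of $b$.

(iv) Now let $z=0$, so that $t=\eps s$ and $B=P\oplus Q$. Neither block vanishes at any point
of this plane. Hence $B$ has rank at least $2$, with equality precisely when
$\det P=\det Q=0$, that is, $x^2+y^2=s^2=a^2x^2+b^2y^2$. As $a^2$, $b^2$ and $1$ are distinct,
there are four solutions:
\[
s=1,\qquad t=\eps,\qquad x^2=\frac{1-b^2}{a^2-b^2},\qquad y^2=\frac{a^2-1}{a^2-b^2}.
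\]
Since $a^2>1$, they are real exactly when $b^2<1$. The nonzero eigenvalues of $B$ are then
$\operatorname{tr}P=2$ and $\operatorname{tr}Q=2\eps$.
\end{proof}

\begin{example}
Take $(a,b,\eps)=(2,\frac13,1)$. All ten points of rank $2$ lie on the spectrahedron:
\begin{gather*}
\Bigl(1:\tfrac{11\pm\sqrt{117}}2:0:0\Bigr),\qquad
\Bigl(1:2:\pm\sqrt{\tfrac{17}{18}}:0\Bigr),\\
\Bigl(1:\tfrac13:0:\pm\sqrt{\tfrac{23}{27}}\,\Bigr),\qquad
\Bigl(1:1:\pm\sqrt{\tfrac{8}{35}}:\pm\sqrt{\tfrac{27}{35}}\,\Bigr).
\end{gather*}
Whether ten boundary nodes can occur was the question of Sturmfels that prompted \cite{DI}.
\hfill$\diamondsuit$
\end{example}

The second family is tridiagonal. For $a,b\in\{2,\frac18,-\frac18\}$ put
\[
T\;=\;\begin{bmatrix}
x+ay&s&0&0\\
s&3x&x+y&0\\
0&x+y&3y&t\\
0&0&t&y+bx
\end{bmatrix}.
\]
It is positive definite at $(s,t,x,y)=(0,0,1,1)$. Reversing the order of the rows and columns
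exchanges $(s,x,a)$ with $(t,y,b)$.

\begin{lemma}\label{lem:T}
The matrix $T$ is simple, and its real points of rank $2$ are all indefinite. Its points of
rank $2$ are
\begin{itemize}
\item[(i)] two real points;
\item[(ii)] four points that are real if $a<1$ and $b<1$, and non-real otherwise;
\item[(iii)] two points that are real if $a(1-ab)>0$, and non-real otherwise;
\item[(iv)] two points that are real if $b(1-ab)>0$, and non-real otherwise.
\end{itemize}
\end{lemma}

\begin{proof}
If $x=y=0$, then $T$ has rank at most $2$ precisely when $st=0$. This gives the points (i),
which are indefinite of rank $2$.

At all other points with $x+y=0$ we can take $(x,y)=(1,-1)$. Then $T$ is a direct sum of two
nonzero $2\times2$ blocks. Both must be singular, so $s^2=3(1-a)$ and $t^2=3(1-b)$. These are
the points (ii). When real they are indefinite, because both $3$ and $-3$ occur on the diagonal.

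Now let $x+y\neq0$. The central $2\times2$ minor $\delta(x,y)=9xy-(x+y)^2$ satisfies
\begin{equation}\label{eq:delta}
\delta(-a,1)=-(a^2+7a+1)<0\qquad\text{and}\qquad\delta(1,-b)=-(b^2+7b+1)<0 .
\end{equation}
As $ab\ne1$, it follows that at most one of $x+ay$, $\delta$ and $y+bx$ vanishes. Hence $T$ has
rank at least $3$ if $s=t=0$. The same is true if $st\ne0$, because deleting the first column
and the last row leaves the minor $st(x+y)$.

Suppose that $s=0$ and $t\neq0$. The lower right $3\times3$ block of $T$ has the nonzero
$2\times 2$ minor $t(x+y)$. So $T$ has rank at least $2$, with equality precisely when $x+ay$
and the determinant $(y+bx)\delta-3xt^2$ of that block both vanish. Taking $(x,y)=(-a,1)$, we
find
\[
t^2\;=\;\frac{(1-ab)(a^2+7a+1)}{3a}\;\ne\;0 .
\]
These are the points (iii). When real they are indefinite, by \eqref{eq:delta}. The symmetric
case $t=0$, $s\ne0$ gives (iv).
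\end{proof}

\begin{proof}[Proof of the if direction in Theorem \ref{thm:main}]
By Lemmas \ref{lem:B} and \ref{lem:T}, the parameters below yield a simple matrix of each
permitted type. The column $\sigma=0$ lists $(a,b)$ for $T$. The other columns list $a$, $b$
and the sign of $\eps$ for $B$.
{\small
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{r|c|ccccc}
\rho&\sigma=0&\sigma=2&\sigma=4&\sigma=6&\sigma=8&\sigma=10\\ \hline
2&(2,2)&(20,30,+)\\
4&(2,-\frac18)&(-2,30,+)&(2,30,+)\\
6&(-\frac18,-\frac18)&(-2,-3,+)&(2,-3,+)&(2,3,+)\\
8&(\frac18,-\frac18)&(-2,\frac1{30},-)&(2,\frac1{30},-)&(-2,\frac1{30},+)&(2,\frac1{30},+)\\
10&(\frac18,\frac18)&(-2,-\frac13,-)&(2,-\frac13,-)&(2,\frac13,-)&(2,-\frac13,+)&(2,\frac13,+)
\end{array}
\]}%
By Proposition \ref{prop:perturb}, arbitrarily close to each of these matrices there is a
transversal one of the same type. Being positive definite at a given point is an open
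condition, so the perturbed matrix defines the required spectrahedron.
\end{proof}

\section{Perturbation and B\'ezout's Theorem}\label{sec:perturb}

We recall two textbook facts about a variety $Y\subset\C\PP^N$; see \cite[Chapter 1]{EH}.
{\em B\'ezout's theorem} says that if $Y$ is closed and irreducible, and a linear space of
complementary dimension meets it in finitely many points, then these points have positive
integer multiplicities with sum $\deg Y$. The multiplicity is $1$ exactly at the transversal
intersections. {\em Bertini's theorem} says that if $Y$ is smooth and locally closed, then a
general linear space of any given dimension is transversal to $Y$.

The symmetric matrices of a fixed rank form an orbit under congruence, so they form a smooth
locally closed subvariety of $\C\PP^9$. For rank $1$ its dimension is $3$. A quadratic form has
rank at most $2$ exactly when it is a product of two linear forms. Multiplication of linear
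forms is therefore a surjective morphism $\C\PP^3\times\C\PP^3\to X$. It is generically
two-to-one, and it pulls hyperplanes back to divisors of bidegree $(1,1)$. This recovers the
classical values
\[
\dim X=6\qquad\text{and}\qquad\deg X=\tfrac12\tbinom63=10 .
\]

Call a tuple $(A_0,\dots,A_m)$, with $m=3$ or $4$, {\em general} if it spans a linear space
$\C\PP^m\subset\C\PP^9$ transversal to each of these orbits. Such a space contains no matrix of
rank $1$, since $m+3<9$. By Bertini's theorem, the tuples that are not general lie in a proper
algebraic subset. Hence the general real tuples are dense among all real tuples.

\begin{proof}[Proof of Proposition \ref{prop:perturb}]
(a) No point has rank $0$, so $A$ is an embedding. Its image meets $X$ in exactly $10=\deg X$
points. By B\'ezout's theorem all ten intersections are transversal. By the implicit function
theorem, a nearby matrix has exactly one point of rank at most $2$ near each of the ten, and its
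rank is $2$. By compactness it has no others. A non-real point stays non-real. A real point
stays real, since otherwise its conjugate would be a second point nearby, and its two nonzero
eigenvalues keep their signs.

(b) We show that $A$ is transversal if $(A_0,\dots,A_3)$ is general. There are then ten points
of rank $2$ and none of lower rank. At a matrix of rank $3$ the determinant has nonzero
differential, whose kernel is the tangent space to the orbit. So transversality makes the
symmetroid smooth at its points of rank $3$. At a point of rank $2$, choose an invertible
principal $2\times2$ block, and let
$\left[\begin{smallmatrix}\alpha&\beta\\ \beta&\gamma\end{smallmatrix}\right]$ be its Schur
complement. The functions $\alpha,\beta,\gamma$ are local equations for $X$ with independent
differentials, so by transversality they are local coordinates on $\C\PP^3$. Since $\det A$ is a
unit times $\alpha\gamma-\beta^2$, the point is a node.
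\end{proof}

\section{Circles and Spheres}\label{sec:necessary}

It remains to exclude all other types. The argument for the parity of $\sigma$ is that of
Brysiewicz, Kozhasov and Kummer \cite[Corollary 2.4]{BKK}.

\begin{proof}[Proof of the only-if direction in Theorem \ref{thm:main}]
Let $A$ define a transversal spectrahedron of type $(\rho,\sigma)$. We have
$0\le\sigma\le\rho\le10$ by definition, and $\rho$ is even because conjugation pairs off the
non-real nodes.

By Proposition \ref{prop:perturb}(a), we may perturb $A$ without changing its type so that
$(A_0,\dots,A_4)$ is general for some real symmetric $A_4$. The points $p\in\R\PP^4$ at which
$\widetilde A(p)=\sum_{i=0}^4p_iA_i$ has rank at most $2$ then form a compact smooth curve,
possibly empty. The rank is $2$ all along this curve, so the semidefinite points make up a union
$\Gamma$ of connected components, each a circle. A nonzero semidefinite matrix has nonzero
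trace. Hence $p_4/\operatorname{tr}\widetilde A(p)$ is a smooth real function on $\Gamma$. Its
zeros are the $\sigma$ semidefinite points of rank $2$ of $A$. They are simple zeros, because
the space $\{p_4=0\}$ meets $X$ transversally. A function on a circle changes sign an even
number of times, so $\sigma$ is even.

Finally, $\rho\ne0$ by the next lemma.
\end{proof}

\begin{lemma}\label{lem:real}
If $A$ is definite at some real point, then some real point has rank at most~$2$.
\end{lemma}

This is a special case of \cite[Theorem B]{FRS}. Comparing eigenvectors at antipodal points is
an idea of Lax \cite{Lax}, and quaternions are used for this lemma in \cite{ORSV}, to lift a
loop from $SO(4)$ to its universal cover. We replace that lifting by {\em Borsuk's theorem}: a
continuous map $f:\Sph^2\to\Sph^2$ with $f(-w)=-f(w)$ has odd degree
\cite[Proposition 2B.6]{Hat}.

\begin{proof}
After a real change of coordinates and a congruence, $A_0=I$. Suppose that the lemma fails.
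Then $M(w)=w_1A_1+w_2A_2+w_3A_3$ has four distinct eigenvalues for every $w\in\Sph^2$, since a
repeated eigenvalue $\lambda$ would give the point $(-\lambda:w_1:w_2:w_3)$ of rank at most $2$.
As $\Sph^2$ is simply connected, there are continuous unit eigenvectors $u(w)$ and $v(w)$ for
the largest and second largest eigenvalues. Because $M(-w)=-M(w)$, the vector $u(-w)$ belongs to
the smallest eigenvalue of $M(w)$. Thus $u(w)$, $v(w)$ and $u(-w)$ are orthonormal.

Identify $\R^4$ with the quaternions, so that $\langle q,r\rangle=\operatorname{Re}(q\bar r)$,
and set
\[
f(w)\;=\;u(w)\,\overline{u(-w)},\qquad g(w)\;=\;u(w)\,\overline{v(w)} .
\]
The isometry $q\mapsto u(w)\bar q$ sends our three vectors to $1$, $g(w)$ and $f(w)$. So $f$ and
$g$ take mutually orthogonal values in the $2$-sphere of imaginary unit quaternions. Hence
$f\cos\theta+g\sin\theta$, for $0\le\theta\le\pi$, is a homotopy from $f$ to $-f$ within that
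sphere. The antipodal map of a $2$-sphere has degree $-1$, so $\deg f=-\deg f=0$. But
$f(-w)=\overline{f(w)}=-f(w)$, which contradicts Borsuk's theorem.
\end{proof}

\end{document}
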